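# Sharp efficiency bounds for Cox regression and subsampling under length-biased right-censored data with increasing hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Large prevalent cohorts are often analysed with cheap estimating equations in place of the full likelihood. We determine the worst-case cost of this choice for Cox models with bounded covariates, covariate-independent censoring and a nondecreasing baseline hazard. On a sample of observed failures with known censoring law, the weighted equation EE-II of Qin and Shen retains at least $8/9$ of the semiparametric information in that sample, whatever the regression coefficients. When censored records are counted as well, the delayed-entry partial likelihood retains at least $d/(1+d)$, where $d$ is the probability that a lowest-risk subject is uncensored. We then select about $r$ of $n$ records, with $r\log r=o(n)$, using only a sufficiently accurate estimate of the censoring law. The resulting estimator has asymptotic covariance at most $9/8$ times the efficiency bound for $r$ uniformly sampled records. It matches or beats that bound once the highest-risk subjects are censored with probability at least $3-2\sqrt2\approx0.172$. All these constants are sharp. We also give versions for other hazard shapes and for general hazard regression models.

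## 1 Introduction

The proportional hazards model (Cox, 1972) is the standard regression model for durations. In an incident cohort its partial likelihood is both cheap to maximize and semiparametrically efficient, so there is no need to choose between speed and precision.

A prevalent cohort forces this choice. When onsets are stationary, the sampled lifetimes are length-biased, and the time from onset to recruitment is itself informative. The delayed-entry partial likelihood (Wang, Brookmeyer and Jewell, 1993) ignores that information. The full likelihood (Qin et al., 2011) uses it, but requires an iterative fit of the whole baseline hazard. Between them lie the bias-adjusted risk sets of Wang (1996), the pseudo-partial likelihood of Tsai (2009), the equations EE-I and EE-II of Qin and Shen (2010), and the composite likelihood of Huang and Qin (2012). These methods have been compared mainly by simulation. We know of no bound on their loss against the full likelihood that holds over a nonparametric class of hazards. For the accelerated failure time model, van Es, Klaassen and Mokveld (2006) compare the information in length-biased and current duration data.

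The question matters most for massive data, where the cheap method is the one used. Optimal subsampling (Wang, Zhu and Ma, 2018; Zhang et al., 2024) fixes an estimating equation and then tunes the sampling probabilities. Feng et al. (2026) take this approach to length-biased data, starting from EE-II, and their optimal probabilities vanish on censored records. Such an analysis cannot show how much is lost through the equation itself, or through dropping censored records. In parametric models, Wang and Kim (2022) showed that the choice of estimator for a given subsample can matter greatly.

This paper gives sharp worst-case bounds. Suppose that the covariates are bounded, that censoring is independent of them, and that the baseline hazard is nondecreasing.

1. On a sample of failures with known censoring law, EE-II has efficiency at least $8/9$ relative to the semiparametric bound for that sample (Theorem 2). This includes uncensored length-biased data. The bound extends to general hazard regression models (Corollary 1).
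2. Relative to the bound for all records, censored or not, the partial likelihood has efficiency at least $d/(1+d)$, with $d$ as in the abstract (Theorem 3). Without censoring, stationarity therefore at most doubles the information. Over general hazard models with a given mean lifetime, the exponential law is the worst case for every censoring law (Theorem 4).
3. A subsample of failures can be drawn so that censoring has no asymptotic effect. Its covariance is then within a factor $9/8$ of the bound for an equally large uniform subsample that includes censored records (Theorem 5). This needs $r\log r=o(n)$ and an accurate estimate of the censoring law, but no pilot regression.

The key step is to write the influence function of EE-II as $(I-P)$ applied to a likelihood score. Here $P$ is the Markov operator that draws an entry time given the lifetime, and then a new lifetime given the entry time. We show that a nondecreasing hazard confines the spectrum of $P$ on centred functions to $[0,1/2]$.

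Several tools are borrowed. The artificial entry time is due to Wang (1996) and Tsai (2009). Operators like $P$ are studied by Liu, Wong and Kong (1994), and the exponential case of our spectral bound is contained in Dembo, Kagan and Shepp (2001). That Lipschitz contraction implies a spectral gap is well known; see Ollivier (2009). The Kantorovich inequality was used for efficiency bounds by Watson (1955). Koehler, Heckett and Risteski (2023) relate the efficiency of score matching to Poincaré constants.

Section 2 describes the data and states the results. Section 3 gives an exactly solvable example, and Section 4 concludes. The proofs are in the Appendix.

## 2 Data and models

### 2.1 Length-biased right-censored data

In the population, a subject with covariate $x\in\mathbb R^p$ has hazard
$$\lambda(t\mid x)=\lambda_0(t)\theta(x),\qquad \theta(x)=\exp(\beta_0^\top x).$$
Write $\Lambda(t\mid x)=\Lambda_0(t)\theta(x)$, $S(t\mid x)$, $f(t\mid x)$ and $\mu(x)$ for the cumulative hazard, survival function, density and mean.

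For a sampled subject, let $A$ be the time from onset to recruitment, $V$ the residual lifetime, and $T=A+V$. Under stationarity, $(A,V)$ has density $f(a+v\mid x)/\mu(x)$ given $X=x$. The residual censoring time $C\in[0,\infty]$ is independent of $(A,V,X)$, has survival function $S_c$, and satisfies $\Pr(C>0)>0$. A record is $(A,Y,\delta,X)$, where $Y=A+\min(V,C)$ and $\delta=1\{V\le C\}$. Since $V$ is uniform on $(0,T)$ given $(T,X)$,
$$\Pr(\delta=1\mid T,X)=\frac{w_c(T)}{T},\qquad w_c(t)=\int_0^tS_c(s)\,ds. \tag{1}$$
The function $w_c$ is concave, so $w_c(t)/t$ is nonincreasing.

Suppose each record is retained with probability proportional to $\delta\,\pi_1(X)\pi_2(Y)$. The retained pairs $(T,X)$ are then independent, with the *$w$-biased law*
$$\frac{w(t)f(t\mid x)\,dt}{\int w(s)f(s\mid x)\,ds}\;\xi(dx),\qquad w=w_c\,\pi_2, \tag{2}$$
where $\xi$ is the covariate law in the sample. Uncensored length-biased data have $w(t)=t$. Failures selected on their covariates alone have $w=w_c$. If $S_c$ is known, the entry time of a failure is ancillary given $(T,X)$.

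For a sample of size $r$ from (2), put
$$\rho_j(t)=1\{T_j\ge t\}\frac{w(t)}{w(T_j)},\qquad S^{(l)}(t,\beta)=\frac1r\sum_{j=1}^r\rho_j(t)X_j^{\otimes l}e^{\beta^\top X_j},\qquad \bar X=\frac{S^{(1)}}{S^{(0)}}.$$
The EE-II estimator $\hat\beta$ solves
$$U(\beta)=\frac1r\sum_{i=1}^r\{X_i-\bar X(T_i,\beta)\}=0. \tag{3}$$
No weight for $\pi_1$ is needed. The factor $w(t)$ cancels in $\bar X$, so after one sort each Newton step costs $O(rp^2)$ operations.

For a bounded function $g(t,x)$, let $G(t,x)=\int_0^tg(s,x)\,d\Lambda(s\mid x)$ and define
$$Bg=g(T,X)-G(T,X)-E\{g(T,X)-G(T,X)\mid X\},$$
$$Rg=g(T,X)-\int_0^Tg(t,X)\frac{w(t)}{w(T)}\,d\Lambda(t\mid X).$$
Then $Bg$ is the score under (2) of the submodel with hazard $\lambda e^{\epsilon g}$. Let $\|\cdot\|$ be the $L^2$ norm under (2), and put $\bar x(t)=E(X\mid T=t)$ and $e(t,x)=x-\bar x(t)$. Define
$$\Psi=E\{e(T,X)^{\otimes2}\},\qquad \Gamma=E\{(Re)^{\otimes2}\},\qquad \Sigma=\Psi^{-1}\Gamma\Psi^{-1},$$
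$$a^\top\mathcal I a=\inf_h\|B\{a^\top x-h(t)\}\|^2, \tag{4}$$
where the infimum is over bounded functions $h$.

Scores for $\xi$ are orthogonal to every $Bg$. Hence $\mathcal I$ is the efficient information for $\beta$ when $w$ is known and $\lambda_0$ and $\xi$ are unrestricted. Its inverse is the convolution and local minimax bound (van der Vaart, 1998, Theorems 25.20 and 25.21). We write $\preceq$ for the order of positive semidefinite matrices.

### 2.2 Asymptotic properties and efficiency

**Assumption 1.** The law $\xi$ has compact support and a nonsingular covariance matrix.

**Assumption 2.** For some $\tau\le\infty$, $\lambda_0$ is positive and $\Lambda_0$ is finite on $(0,\tau)$, and $\Lambda_0(\tau-)=\infty$.

**Assumption 3.** The function $w$ is continuous and nondecreasing, with $w(0)=0$ and $w>0$ on $(0,\tau)$. For a given $k>0$, $w(t)^k$ is a concave function of $\Lambda_0(t)$.

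We say that the baseline has *order $k$* if $\lambda_0(t)/t^{k-1}$ is nondecreasing. Order 1 means a nondecreasing hazard, and a Weibull law of shape $k$ has order $k$. For $w=w_c$,
$$\frac{d\,w^k}{d\Lambda_0}=k\Big\{\frac{w_c(t)}t\Big\}^{k-1}S_c(t)\,\frac{t^{k-1}}{\lambda_0(t)}.$$
A baseline of order $k$ therefore satisfies Assumption 3 with $w(t)=t$ for any $k>0$. If $k\ge1$, it also satisfies it with $w=w_c$ for **every** censoring law. The shape condition describes the true law. It is not used by the estimator and does not restrict the model in (4).

**Theorem 1.** Under Assumptions 1–3, as $r\to\infty$, equation (3) has a unique root with probability tending to one, and
$$\sqrt r(\hat\beta-\beta_0)=\Psi^{-1}\frac1{\sqrt r}\sum_{i=1}^r(Re)(T_i,X_i)+o_P(1)\xrightarrow{d}N(0,\Sigma).$$
The same holds if $w$ is replaced by an estimate with $\max_i|\hat w(T_i)/w(T_i)-1|=o_P(r^{-1/2})$.

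Asymptotic normality is known from Wang (1996) and Qin and Shen (2010). We prove this version because the comparisons below need the whole time axis.

**Remark 1.** Theorem 1 of Feng et al. (2026) has $e$ in place of $Re$ in the matrix $\Gamma$, which gives the covariance $\Psi^{-1}$ under uniform sampling. The integral in $Re$ cannot be dropped. For uncensored Weibull data with $\beta_0=0$, one finds $Re=e\,\{1-k\Lambda_0(T)/(k+1)\}$ and $\Sigma=k\Psi^{-1}/(k+1)$. We do not use their theorem.

The next theorem is the main result.

**Theorem 2.** Under Assumptions 1–3,
$$\mathcal I^{-1}\preceq\Sigma\preceq\frac{(2k+1)^2}{4k(k+1)}\,\mathcal I^{-1}, \tag{5}$$
and
$$\Sigma\preceq\Psi^{-1}\preceq\frac{k+1}{k}\,\mathcal I^{-1}. \tag{6}$$
For every $k>0$, neither constant on the right can be lowered, even with $w(t)=t$, a baseline of order $k$ and two binary covariates.

Thus EE-II has efficiency at least $1-(2k+1)^{-2}$ for every linear combination of the coefficients. This is $8/9$ for nondecreasing hazards. It is $24/25$ for the baseline $\lambda_0(t)=2t$ used by Feng et al. (2026). Letting $k\to0$ in the sharpness statement shows that no positive bound holds without a shape condition.

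**Remark 2.** The bound (5) holds for every $\xi$. When $\pi_1$ is chosen by the A-criterion, or by an L-criterion with a fixed matrix, the optimum for EE-II is therefore within the same factor of the optimum for the efficiency bound. By (6), intervals based on the inverse Hessian of (3) are asymptotically conservative. They are at most $(1+1/k)^{1/2}$ times as long as efficient intervals.

Proportionality of the hazards is not essential. Consider any model for $\lambda(t\mid x)$ whose log-hazard directions form a linear space $\mathcal G$ of bounded functions. Let a real parameter have derivative $E(g_0g)$ in direction $g$, where $g_0\ne0$ lies in the $L^2$ closure of $\mathcal G$. Its efficiency bound is
$$V_*=\sup_{g\in\mathcal G}\frac{\{E(g_0g)\}^2}{\|Bg\|^2}.$$
The bound for the delayed-entry likelihood is $\|g_0\|^2$. Weighting the risk sets as in EE-II corresponds to the influence function $Rg_0$.

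**Corollary 1.** Suppose Assumptions 2 and 3 hold for each conditional hazard $\lambda(\cdot\mid x)$, with a common $k$. Then $B$ and $R$ extend continuously to $L^2$, and
$$\|Rg_0\|^2\le\frac{(2k+1)^2}{4k(k+1)}V_*,\qquad \|g_0\|^2\le\frac{k+1}kV_*.$$

These results compare estimators that use the same failures. We now turn to complete records $(A,Y,\delta,X)$ with covariate law $\xi$. The information in direction $g$ is
$$i(g)=E\{\delta g(Y,X)^2\}+E\operatorname{Var}\{G(A,X)\mid X\}. \tag{7}$$
The first term comes from the delayed-entry likelihood, and the second is the gain from stationarity. The efficient information $\mathcal I_c$ and the partial likelihood information $\Psi_c$ are
$$a^\top\mathcal I_ca=\inf_h\,i(a^\top x-h),\qquad \Psi_c=E\{\delta\,e(Y,X)^{\otimes2}\}.$$
Let $d_-$ and $d_+$ be the values of $\Pr(\delta=1\mid X=x)$ at points minimizing and maximizing $\beta_0^\top x$ over the support of $\xi$.

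**Theorem 3.** Suppose Assumptions 1 and 2 hold and the baseline has order $k$. Then for every censoring law,
$$\frac{kd_-}{1+kd_-}\,\mathcal I_c\preceq\Psi_c\preceq\mathcal I_c .$$
For every censoring law, the left inequality is an equality when $\beta_0=0$ and the baseline is Weibull with shape $k$.

When $k\ge1$ and $w_c$ is known, (6) shows that EE-II applied to all failures has the same guarantee. Outside the Cox model, stationarity can be worth more. Let $\mathcal E$ be a standard exponential variable, and for $\mu>0$ define
$$\gamma=\inf_\phi\frac{E\{w_c(\mu\mathcal E)\,\phi'(\mathcal E)^2\}}{\mu\operatorname{Var}\phi(\mathcal E)},$$
where $\phi$ ranges over nonconstant Lipschitz functions.

**Theorem 4.** Suppose each $\lambda(\cdot\mid x)$ satisfies Assumption 2 and is nondecreasing, and that $\mu(x)\le\mu$. Then for every bounded $g$,
$$E\{\delta g(Y,X)^2\}\ge\frac\gamma{1+\gamma}\,i(g).$$
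For every censoring law, this constant is best possible for exponential lifetimes with mean $\mu$. Without censoring it equals $1/2$. If $E(C-t\mid C>t)\le2\mu$ whenever $t\ge0$ and $S_c(t)>0$, it equals
$$\frac{E(C)}{E(C)+4\mu}.$$

Since the inequality holds in every direction, it bounds the efficiency of the delayed-entry likelihood for every differentiable parameter in any hazard model.

### 2.3 Two-step subsampling

Censoring removes long failures from the sample. By (1), a subsample can compensate for this exactly, provided it is much smaller than the full data.

**Algorithm 1.** *Two-step subsampling of failures.*

**Input:** $n$ records, $n_0$ further records set aside, a target size $r$, and a bounded function $\pi_1\ge0$ with $E\pi_1(X)=1$. The default is $\pi_1=1$.

**Step 1.** Estimate $S_c$ from the residual follow-up times of the $n_0$ records, and integrate the estimate to obtain $\hat w_c$. If $S_c$ is known, take $\hat w_c=w_c$.

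**Step 2.** Retain each of the $n$ records independently with probability
$$\delta_i\min\Big\{1,\ \frac rn\,\pi_1(X_i)\,\frac{Y_i}{\hat w_c(Y_i)}\Big\}.$$
Solve (3) on the retained records with $w(t)=t$.

**Output:** the root $\tilde\beta$.

**Assumption 4.** The estimate $\hat w_c$ is independent of the $n$ records, and $\sup_{0<t<\tau}|w_c(t)/\hat w_c(t)-1|=o_P(r^{-1/2})$.

The Appendix verifies this assumption for the Kaplan–Meier estimator when $C$ is bounded by a constant less than $\tau$ and $n_0/r\to\infty$.

**Theorem 5.** Let $\xi(dx)=\pi_1(x)\Pr(X\in dx)$. Suppose Assumptions 1, 2 and 4 hold, the baseline has order $k$, $r\to\infty$ and $r(\log r)^{1/k}=o(n)$. Then Algorithm 1 retains $r\{1+o_P(1)\}$ records, and
$$\sqrt r(\tilde\beta-\beta_0)\xrightarrow{d}N(0,\Sigma).$$
Here $\Sigma$ is computed with $w(t)=t$, so it does not depend on the censoring law. Moreover,
$$\Sigma\preceq\frac{(k+1+kd_+)^2}{4k(k+1)}\,\mathcal I_c^{-1}. \tag{8}$$
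For each value of $d_+\in(0,1]$ with $d_+>1-1/k$, the constant cannot be lowered.

The matrix $\mathcal I_c^{-1}/r$ is the efficiency bound for $r$ complete records with covariate law $\xi$. For $\pi_1=1$ it applies to every regular estimator computed from a uniform subsample, including one based on the full likelihood.

For $k=1$ the constant in (8) is $(2+d_+)^2/8\le9/8$. It is at most one exactly when the censoring probability $1-d_+$ of the highest-risk subjects is at least $3-2\sqrt2$. For $k=2$, a censoring probability of $5.1\%$ is enough.

## 3 Numerical illustration

Take $\lambda_0=1$, $\beta_0=0$, $X=\pm1$ with equal probability, and a known fixed follow-up time $C=c_0$. The censoring rate is $1-d=e^{-c_0}$. With $w=w_c$, we have $R1=1-T/2$ for $T\le c_0$ and $R1=1-T+c_0/2$ otherwise. Integration gives
$$Q=E\{\delta(R1)^2\}=\frac12+\frac{(1-d)(c_0^2+2c_0-2)}4,\qquad \sigma^2=\operatorname{Var}(T\mid\delta=1)=2-\frac{(1-d)c_0^2}{d^2}.$$
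Since $|e|=1$, the optimal probabilities of Feng et al. (2026), evaluated at the true law, are uniform over failures. Table 1 is computed from these formulas and involves no simulation.

**Table 1.** Asymptotic variance multiplied by the subsample size.

| Design | Analysis | Formula | No censoring | 20% censoring | 50% censoring |
|---|---|---|---|---|---|
| Uniform | Partial likelihood | $1/d$ | 1.000 | 1.250 | 2.000 |
| Uniform | EE-II | $Q/d^2$ | 0.500 | 1.079 | 1.933 |
| Uniform | Efficiency bound | $1/(1+d)$ | 0.500 | 0.556 | 0.667 |
| Failures only | EE-II | $Q/d$ | 0.500 | 0.863 | 0.967 |
| Failures only | Efficiency bound | $1/\sigma^2$ | 0.500 | 0.840 | 0.962 |
| Algorithm 1 | EE-II | $1/2$ | 0.500 | 0.500 | 0.500 |

Rows 4 and 5 show that EE-II extracts nearly all the information in the failures. Rows 2 and 3 show that the $8/9$ bound does not hold against an analysis that also uses the censored records of the same sample. In this example, Algorithm 1 removes that loss by selecting different failures.

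## 4 Conclusion

For a nondecreasing baseline hazard, no regular estimator using the same failures and the known censoring law can reduce the variance of EE-II by more than one ninth. Any larger loss comes from the records that the equation does not use. When the full data are much larger than the subsample, Algorithm 1 makes the variance independent of censoring.

The results are asymptotic, with fixed dimension, and they assume a correct hazard model and stationary onsets. The benchmarks are estimators computed from the subsample and the censoring law. Methods that also use full-data moments, such as that of Su and Wang (2025), lie outside the comparison. We do not claim that Algorithm 1 is optimal among outcome-dependent designs.

Two questions remain. One is the sharp constant for EE-II against $\mathcal I_c$ on the full censored sample. The other is how much (5) improves when the relative risks are bounded, since our extremal examples need strong effects.

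## Appendix A. Proofs

Throughout, $K$ denotes a finite constant that does not depend on $r$ or $n$. Put $W=\Lambda(T\mid X)$. By Assumption 3, $w(t)^k=v_x\{\Lambda(t\mid x)\}$, where $v_x$ is continuous, concave and nondecreasing, with $v_x(0)=0$.

Given $X=x$, the density of $W$ is proportional to $v_x(u)^{1/k}e^{-u}$. We have $v_x(u)\le v_x(1)(1+u)$, and the normalizing integral is at least $v_x(1)^{1/k}e^{-1}$. Hence this density is at most
$$(1+u)^{1/k}e^{1-u}. \tag{A1}$$

Consider the submodel $\lambda e^{\epsilon g}$ with $g$ bounded and $\xi$ fixed. For small $\epsilon$, its likelihood ratio is continuously differentiable in $\epsilon$ and at most $Ke^{W/2}$, and its score is bounded by $K(1+W)$. By (A1), its Fisher information is continuous. Lemma 7.6 of van der Vaart (1998) then gives differentiability in quadratic mean, with score $Bg$.

Introduce an artificial entry time $A^\circ$ by
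$$\Pr(A^\circ\le t\mid T,X)=w(t)/w(T),\qquad 0\le t\le T.$$
When $w(t)=t$, we may take $A^\circ=A$. On $\mathcal H=\{s(T,X)\in L^2:E(s\mid X)=0\}$, define
$$Ps=E\{E(s\mid A^\circ,X)\mid T,X\}.$$
This operator is self-adjoint, and $\langle s,Ps\rangle=E\{E(s\mid A^\circ,X)^2\}\ge0$. Two lemmas are needed before the proof of Theorem 1.

**Lemma 1.** For bounded $g$ and $\tilde g$,
$$Rg=(I-P)Bg,\qquad E(Rg\cdot B\tilde g\mid X)=E(g\tilde g\mid X), \tag{A2}$$
$$\|Bg\|^2=\|g\|^2+E\operatorname{Var}\{G(A^\circ,X)\mid X\}. \tag{A3}$$

*Proof.* Given $X=x$, the law of $(A^\circ,T)$ is proportional to $1\{a\le t\}\,dw(a)f(t\mid x)\,dt$. So given $(A^\circ,X)$, the lifetime has hazard $\lambda(t\mid X)$ after $A^\circ$. Put
$$Dg=g(T,X)-G(T,X)+G(A^\circ,X).$$
This is the integral of $g$ against the counting process martingale started at $A^\circ$. Therefore
$$E(Dg\mid A^\circ,X)=0,\qquad E(Dg\cdot D\tilde g\mid X)=E(g\tilde g\mid X).$$
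The first identity gives
$$Bg=Dg-[G(A^\circ,X)-E\{G(A^\circ,X)\mid X\}],$$
and shows that the two terms are orthogonal. This proves (A3). It also shows that $Dg=Bg-E(Bg\mid A^\circ,X)$.

By Fubini's theorem and the definition of $A^\circ$, $E(Dg\mid T,X)=Rg$. Hence $Rg=(I-P)Bg$, and
$$E(Rg\cdot B\tilde g\mid X)=E(Dg\cdot B\tilde g\mid X)=E(Dg\cdot D\tilde g\mid X).\qquad\square$$

The same argument gives (7). The hazard enters the likelihood of a complete record through $\lambda(Y\mid X)^\delta S(Y\mid X)/\mu(X)$, whose score is
$$\{\delta g(Y,X)-G(Y,X)+G(A,X)\}-[G(A,X)-E\{G(A,X)\mid X\}].$$
The first term is the martingale integral stopped at $A+C$. It has mean zero given $(A,X)$ and second moment $E(\delta g^2)$.

**Lemma 2.** Under Assumptions 2 and 3, $\|P\|\le1/(k+1)$ on $\mathcal H$. Consequently, with $c=k/(k+1)$, every bounded $g$ satisfies
$$\|Rg\|^2\le\|g\|^2\le\|Bg\|^2\le c^{-1}\|g\|^2, \tag{A4}$$
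$$\|Rg\|^2+c\|Bg\|^2\le(1+c)\|g\|^2. \tag{A5}$$

*Proof.* Condition on $X=x$, write $v=v_x$, and regard $P$ as acting on functions of $W$. For $0<z<1$, let
$$q_z(u)=\min\{a\ge0:v(a)\ge z\,v(u)\}.$$
Let $Z$ be the $k$th power of a uniform variable on $(0,1)$, so that $EZ=1/(k+1)$. For $a\le u$,
$$\Pr\{q_Z(u)\le a\}=\{v(a)/v(u)\}^{1/k}.$$
Thus $q_Z(u)$ has the law of $\Lambda(A^\circ\mid x)$ given $W=u$. Also, $W-\Lambda(A^\circ\mid x)$ is standard exponential given $A^\circ$. Therefore
$$Ph(u)=E\,h\{q_Z(u)+\mathcal E\},$$
with $Z$ and $\mathcal E$ independent.

The function $q_z$ is nondecreasing, and we claim that it is $z$-Lipschitz. Take $u<u'$, and put $a=q_z(u)\le u$ and $b=z(u'-u)$. Using concavity twice,
$$v(a+b)-v(a)\ge v(u+b)-v(u)\ge z\{v(u')-v(u)\}.$$
Since $v(a)\ge zv(u)$, we get $v(a+b)\ge zv(u')$. Hence $q_z(u')\le a+b$, which proves the claim.

It follows that $P$ multiplies Lipschitz constants by at most $1/(k+1)$. Let $h$ be centred and $L$-Lipschitz, with unit norm. Since $P^jh$ is centred,
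$$\|P^jh\|^2\le L^2(k+1)^{-2j}\operatorname{Var}(W),$$
and the variance is finite by (A1). Jensen's inequality for the spectral measure of $h$ gives $\langle h,Ph\rangle^{2j}\le\|P^jh\|^2$. Taking $2j$th roots and letting $j\to\infty$ yields $\langle h,Ph\rangle\le1/(k+1)$. Centred Lipschitz functions are dense among centred square-integrable functions, so the bound holds for all of them. Integrating over $x$ proves the first assertion.

The spectrum of $I-P$ thus lies in $[c,1]$. Let $\nu$ be the spectral measure of $Bg$ for $I-P$. By (A2),
$$\int d\nu=\|Bg\|^2,\qquad\int y\,d\nu(y)=\|g\|^2,\qquad\int y^2\,d\nu(y)=\|Rg\|^2.$$
On $[c,1]$ we have $y^2\le y\le1\le y/c$ and $y^2+c\le(1+c)y$. Integrating gives (A4) and (A5). $\square$

### Proof of Theorem 1

All quantities are evaluated at $\beta_0$ unless stated otherwise. Let $s(t)=ES^{(0)}(t)$ and $\theta_i=\theta(X_i)$. By (2), $T$ has density $s\lambda_0$, and $\bar x=ES^{(1)}/s$. The law of $X$ given $T=t$ is equivalent to $\xi$, so $\Psi$ is positive definite. By (A1), $s\le K\exp(-\Lambda_0/K)$. Hence
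$$\ell_r:=\int_0^\tau\min(1,rs)\,d\Lambda_0=O(\log r).$$

Let $N_i(t)=1\{T_i\le t\}$ and $dM_i=dN_i-\rho_i\theta_i\,d\Lambda_0$. The total variation of $M_i$ has mean measure $2s\,d\Lambda_0$. Set $\bar X=\bar x$ where $S^{(0)}=0$. Since $\sum_i(X_i-\bar X)\rho_i\theta_i=0$,
$$rU(\beta_0)=\sum_i(Re)(T_i,X_i)-\Delta,\qquad\Delta=\sum_i\int(\bar X-\bar x)\,dM_i.$$
We show that $E|\Delta|=O(\log r)$. Let $\mathcal D=\{t:rs(t)\ge1\}$, so that $\int_{\mathcal D}d\Lambda_0\le\ell_r$. The part of $\Delta$ outside $\mathcal D$ has expected norm at most $Kr\int_{\mathcal D^c}s\,d\Lambda_0\le K\ell_r$.

On $\mathcal D$, write $\bar X-\bar x=H/S^{(0)}$, where
$$H=\frac1r\sum_j\eta_j,\qquad\eta_j(t)=\rho_j(t)\theta_j\{X_j-\bar x(t)\}.$$
The $\eta_j$ are bounded and centred, with $E|\eta_j|^2\le Ks$. The same is true of $\rho_j\theta_j-s$. We have
$$\Big|\bar X-\bar x-\frac Hs\Big|\le K\,\frac{|H|^2+(S^{(0)}-s)^2}{s^2}.$$
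This is immediate when $S^{(0)}\ge s/2$. Otherwise the left side is bounded, because $|H|\le KS^{(0)}$, and the fraction on the right is at least $1/4$.

Given $(T_i,X_i)$, the numerator on the right has mean at most $K(s/r+r^{-2})$, which is at most $2Ks/r$ on $\mathcal D$. So replacing $\bar X-\bar x$ by $H/s$ on $\mathcal D$ changes $\Delta$ by at most $Kr\int_{\mathcal D}(rs)^{-1}s\,d\Lambda_0\le K\ell_r$ in mean.

What remains is $r^{-1}\sum_{i,j}h_{ij}$, where $h_{ij}=\int_{\mathcal D}(\eta_j/s)\,dM_i$. The diagonal terms contribute at most $K\ell_r$ in mean. For $i\ne j$, $h_{ij}$ has mean zero given either observation. Applying $\|Rg\|\le\|g\|$ conditionally on observation $j$ gives
$$E|h_{ij}|^2\le\int_{\mathcal D}\frac{E|\eta_j|^2}{s^2}\,s\,d\Lambda_0\le K\ell_r.$$
The off-diagonal part therefore has second moment at most $2K\ell_r$. This proves the bound on $\Delta$.

The function $U$ is the gradient of a concave function $L_r$, whose third derivatives are uniformly bounded because $X$ is bounded. Its negative Hessian at $\beta_0$ is $r^{-1}\sum_iV_r(T_i)$, where $V_r=S^{(2)}/S^{(0)}-\bar X^{\otimes2}$. By the law of large numbers given $(T_1,X_1)$ and bounded convergence, $E|V_r(T_1)-\operatorname{Var}(X_1\mid T_1)|\to0$. By exchangeability, the negative Hessian converges in probability to $\Psi$. Thus, uniformly for bounded $b$,
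$$r\{L_r(\beta_0+b/\sqrt r)-L_r(\beta_0)\}=b^\top\sqrt r\,U(\beta_0)-\tfrac12b^\top\Psi b+o_P(1).$$
Concavity gives the existence and expansion of the root, and the nonsingular Hessian gives uniqueness. The central limit theorem gives the limit law.

Finally, a relative error $\varepsilon\le1/2$ in the weights $1/w(T_j)$ changes $\bar X$, and hence $U$, by at most $K\varepsilon$ uniformly in $\beta$. If $\varepsilon=o_P(r^{-1/2})$, the last display is unchanged. $\square$

### Proof of Theorem 2

Since $E(e\mid T)=0$, we have $\|a^\top x-h\|^2\ge a^\top\Psi a$, with equality at $h=a^\top\bar x$. By (A4), it follows that
$$\Gamma\preceq\Psi\preceq\mathcal I\preceq c^{-1}\Psi,$$
which gives (6). By (A2), $E\{\Psi^{-1}Re\cdot B(a^\top x-h)\}=a$ for every $h$. The Cauchy–Schwarz inequality then gives $(b^\top a)^2\le(b^\top\Sigma b)(a^\top\mathcal Ia)$. Taking $a=\mathcal I^{-1}b$ proves $\mathcal I^{-1}\preceq\Sigma$.

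For positive definite $J$ and $z>0$, we have the implication
$$\Gamma+cJ\preceq z\Psi\quad\Longrightarrow\quad\Sigma\preceq\frac{z^2}{4c}J^{-1}. \tag{A6}$$
Indeed, with $N=\Psi^{-1}-zJ^{-1}/(2c)$,
$$\Sigma\preceq z\Psi^{-1}-c\Psi^{-1}J\Psi^{-1}=\frac{z^2}{4c}J^{-1}-cNJN.$$
Applying (A5) to $g=a^\top e$ gives $\Gamma+c\mathcal I\preceq(1+c)\Psi$. Now (A6) gives the upper bound in (5).

For sharpness, take $w(t)=t$. Under $\xi$, let $X_1,X_2\in\{-1,1\}$ be independent, with $\Pr(X_1=1)=\omega\in(0,1)$ and $EX_2=0$. For $m>1$, take $\beta_0=(\log m,0)^\top$ and
$$\Lambda_0(t)=\max\{t^k,\ 1+m^2(t^k-1)\}.$$
This baseline has order $k$, and $t^k=v\{\Lambda_0(t)\}$ with $v(u)=\min\{u,1+(u-1)/m^2\}$.

Given $X_1=1$, the density of $W$ is proportional to $\{mv(u/m)\}^{1/k}e^{-u}$. Given $X_1=-1$, it is proportional to $v(mu)^{1/k}e^{-u}$. As $m\to\infty$, $mv(u/m)\to u$ and $v(mu)\to1$, and both are at most $1+u$. By dominated convergence, the conditional variances of $W$ satisfy
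$$\sigma_+^2\to1+1/k,\qquad\sigma_-^2\to1.$$

The variable $X_2$ is independent of $(T,X_1)$. Hence $e_2=X_2$, $Be_2=X_2\,B1$ and $Re_2=X_2\,R1$, and all three are orthogonal to functions of $(T,X_1)$. So $\Psi$, $\Gamma$ and $\mathcal I$ are diagonal, with $\Psi_{22}=1$. We have $B1=E(W\mid X)-W$, and $E(R1\cdot B1\mid X)=1$ by (A2). The Cauchy–Schwarz inequality within each stratum gives
$$\mathcal I_{22}=\omega\sigma_+^2+(1-\omega)\sigma_-^2\to1+\frac\omega k,\qquad\Sigma_{22}\ge\frac\omega{\sigma_+^2}+\frac{1-\omega}{\sigma_-^2}\to1-\frac\omega{k+1}. \tag{A7}$$
At $\omega=1/2$, the product of the two limits is $(2k+1)^2/\{4k(k+1)\}$. So the constant in (5) is sharp.

Taking $m=1$ instead gives a Weibull baseline and $\beta_0=0$. Then $\mathcal I_{22}=(1+1/k)\Psi_{22}$, so the constant in (6) is sharp. $\square$

### Proof of Corollary 1

The bound (A1) and Lemmas 1 and 2 were proved conditionally on $X$ and did not use proportionality. By (A4), $B$ and $R$ extend continuously to $L^2$, and (A4) and (A5) remain valid. Approximating $g_0$ from $\mathcal G$ gives $V_*\ge\|g_0\|^4/\|Bg_0\|^2$. The second claim now follows from (A4). For the first, (A5) and the arithmetic–geometric mean inequality give
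$$4c\,\|Rg_0\|^2\|Bg_0\|^2\le(1+c)^2\|g_0\|^4.\qquad\square$$

In the rest of the Appendix, $B$, $R$, $\Psi$, $\Gamma$ and $\|\cdot\|$ refer to $w(t)=t$. Comparing (7) with (A3),
$$i(g)=E(\delta g^2)+\|Bg\|^2-\|g\|^2. \tag{A8}$$
One more lemma is needed for Theorems 3 and 5.

**Lemma 3.** Under the conditions of Theorem 3, $d_-\Psi\preceq\Psi_c\preceq d_+\Psi$.

*Proof.* Let $\theta_*$ be the minimum of $\theta$ on the support of $\xi$. Let $\nu$ be the law with density proportional to $t\lambda_0(t)e^{-\theta_*\Lambda_0(t)}$, which is the length-biased law at relative risk $\theta_*$. For a vector $a$, put
$$b(t)=\inf_{z\in\mathbb R}\int(a^\top x-z)^2\,\frac{\theta(x)}{\mu(x)}\,e^{-\{\theta(x)-\theta_*\}\Lambda_0(t)}\,\xi(dx).$$
By (1) and (2), there is a constant $K_0>0$ such that
$$a^\top\Psi a=K_0\int b\,d\nu,\qquad a^\top\Psi_ca=K_0\int b(t)\frac{w_c(t)}t\,\nu(dt).$$
Both $b(t)$ and $w_c(t)/t$ are nonincreasing, so their covariance under $\nu$ is nonnegative. The mean of $w_c(t)/t$ under $\nu$ is $d_-$. This proves the lower bound. If $\theta_*$ is instead the maximum of $\theta$, then $b$ is nondecreasing and the covariance is nonpositive. This proves the upper bound. $\square$

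### Proof of Theorem 3

By (1), $\delta$ is independent of $X$ given $T$. Hence $E\{\delta(a^\top X-h(T))^2\}\ge a^\top\Psi_ca$ for every $h$, and (7) gives $\Psi_c\preceq\mathcal I_c$. For $g=a^\top e$, combining (A8), (A4) and Lemma 3 gives
$$a^\top\mathcal I_ca\le i(g)\le a^\top\Psi_ca+\frac1k\,a^\top\Psi a\le\Big(1+\frac1{kd_-}\Big)a^\top\Psi_ca.$$

If $\beta_0=0$, then $X$ is independent of $(A,V,C)$ and $e=X-EX$. The score in direction $a^\top e$ is then orthogonal to all baseline scores. Therefore
$$\mathcal I_c=\{d_-+\operatorname{Var}\Lambda_0(A)\}\operatorname{Var}(X),\qquad\Psi_c=d_-\operatorname{Var}(X).$$
For a Weibull baseline of shape $k$, $\Lambda_0(A)$ has the gamma law with shape $1/k$ and unit scale. Its variance is $1/k$, so equality holds. $\square$

### Proof of Theorem 4

Condition on $X=x$ and omit it from the notation. Let $m(t)=\int_t^\tau S(s)\,ds/S(t)$ be the mean residual life. Since $\lambda$ is nondecreasing, $m$ is nonincreasing, $m\le\mu$ and $m\lambda\le1$.

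The entry time $A$ has hazard $1/m$. So $H(A)$ is standard exponential, where $H(t)=\int_0^tds/m(s)\le t/m(t)$. Write $G=\phi\circ H$. Then $\phi'\circ H=g\lambda m$, so $\phi$ is Lipschitz. Because $w_c$ is nondecreasing, $w_c(t)/t$ is nonincreasing and $\mu/m\ge1$,
$$w_c\{\mu H(t)\}\le w_c\{\mu t/m(t)\}\le\frac\mu{m(t)}\,w_c(t).$$
By the definition of $\gamma$,
$$\gamma\operatorname{Var}G(A)\le\frac1\mu E\big[w_c\{\mu H(A)\}(g\lambda m)^2(A)\big]\le E\{w_c(A)\lambda(A)g(A)^2\}=E\{\delta g(Y)^2\}.$$
The last equality uses the density $S/m(0)$ of $A$, together with (1). Integrating over $x$ and using (7) proves the inequality.

For exponential lifetimes with mean $\mu$, take $g(t)=\phi'(t/\mu)$. Then $E(\delta g^2)/\operatorname{Var}G(A)$ is exactly the ratio defining $\gamma$, so the constant is best possible. Without censoring, (A3) and (A4) with $k=1$ give $\gamma\ge1$, and $\phi(u)=u$ gives equality.

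It remains to show that $\gamma=E(C)/(4\mu)$ under the stated condition. We use the classical Schur test. The kernel $\mathcal K(u,s)=\operatorname{Cov}(1\{\mathcal E>u\},1\{\mathcal E>s\})$ is symmetric and nonnegative, and
$$\operatorname{Var}\phi(\mathcal E)=\iint\phi'(u)\phi'(s)\mathcal K(u,s)\,du\,ds,\qquad\int_0^\infty\mathcal K(u,s)e^{s/2}\,ds=4(e^{-u/2}-e^{-u}).$$
Using $2\phi'(u)\phi'(s)\le\phi'(u)^2e^{(s-u)/2}+\phi'(s)^2e^{(u-s)/2}$, we obtain
$$\operatorname{Var}\phi(\mathcal E)\le4E\{(1-e^{-\mathcal E/2})\phi'(\mathcal E)^2\}.$$
The condition on $C$ says that $\int_t^\infty S_c\le2\mu S_c(t)$. Integrating this differential inequality gives $\int_t^\infty S_c\le E(C)e^{-t/(2\mu)}$. Thus $w_c(\mu u)\ge E(C)(1-e^{-u/2})$, and so $\gamma\ge E(C)/(4\mu)$.

Conversely, $w_c\le E(C)$. For $\phi(u)=e^{b\min(u,L)}$ with $0<b<1/2$, the ratio $E\phi'(\mathcal E)^2/\operatorname{Var}\phi(\mathcal E)$ tends to $(1-b)^2$ as $L\to\infty$. Letting $b\uparrow1/2$ gives $\gamma\le E(C)/(4\mu)$. $\square$

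### Proof of Theorem 5

Let $\mathsf P$ be the law (2) with $w(t)=t$. Condition on $\hat w_c$, and let $\varepsilon$ be the supremum in Assumption 4. We may assume that $\varepsilon\le1$ and $r/n\le1/2$.

Each record yields either a retained pair $(T,X)$ or nothing. By (1), the retained part of this law has density $(r/n)q$ with respect to $\mathsf P$, where
$$q(t,x)=\min\Big\{\frac{w_c(t)}{\hat w_c(t)},\ \frac{n\,w_c(t)}{r\,\pi_1(x)\,t}\Big\}.$$
We compare it with the ideal scheme in which $q=1$.

Let $\mathcal A$ be the set on which the second term is strictly smaller. Then $|q-1|\le\varepsilon$ off $\mathcal A$, and $|q-1|\le1$ on $\mathcal A$. Since $\hat w_c(t)\ge w_c(t)/2\ge w_c(1)\min(t,1)/2$ and $\pi_1$ is bounded, we have $\mathcal A\subset\{t>n/(Kr)\}$ for large $n$. A baseline of order $k$ satisfies $t^k\le K\{1+\Lambda_0(t)\}$. Hence (A1) gives
$$\mathsf P(\mathcal A)\le K\exp\{-(n/r)^k/K\}=o(1/r).$$

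For one record, the chi-square divergence from the ideal scheme is
$$\frac rn\int(q-1)^2\,d\mathsf P+\frac{(r/n)^2}{1-r/n}\Big\{\int(q-1)\,d\mathsf P\Big\}^2\le\frac{2r}n\{\varepsilon^2+\mathsf P(\mathcal A)\}.$$
The Kullback–Leibler divergence for all $n$ records is therefore at most $2r\{\varepsilon^2+\mathsf P(\mathcal A)\}=o_P(1)$. By Pinsker's inequality and bounded convergence, the total variation distance between the two schemes tends to zero. In the ideal scheme, the number retained is binomial with mean $r$. Given that number, the pairs are independent with law $\mathsf P$. Theorem 1 now gives the limit distribution.

For $g=a^\top e$, (A8) and Lemma 3 give $a^\top\mathcal I_ca\le\|Bg\|^2-(1-d_+)\|g\|^2$. Together with (A5), this yields
$$\Gamma+c\,\mathcal I_c\preceq(1+cd_+)\Psi.$$
The matrix $\mathcal I_c$ is positive definite because $\mathcal I_c\succeq d_-\Psi$. So (A6) proves (8).

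For sharpness, use the example in the proof of Theorem 2. Let $C=\infty$ with probability $d$ and $C=0$ otherwise, so that $d_+=d$. As before, $\mathcal I_c$ is diagonal. By (A7) and (A8), $(\mathcal I_c)_{22}\to d+\omega/k$. Choose $\omega=(k+1-kd)/2$, which lies in $(0,1)$ because $1-1/k<d\le1$. Then
$$\liminf_{m\to\infty}\Sigma_{22}(\mathcal I_c)_{22}\ge\Big(1-\frac\omega{k+1}\Big)\Big(d+\frac\omega k\Big)=\frac{(k+1+kd)^2}{4k(k+1)}.\qquad\square$$

### Verification of Assumption 4

Suppose $C\le c_0<\tau$, so that $\Pr(V>c_0)>0$. Let $\hat S_c$ be the Kaplan–Meier estimator for $C$, with $V$ as the censoring variable. Bitouzé, Laurent and Massart (1999) proved that, for an absolute constant $K$ and all $y>0$,
$$\Pr\Big[\sqrt{n_0}\,\sup_t\Pr(V>t)\,|\hat S_c(t)-S_c(t)|>y\Big]\le2.5\,e^{-2y^2+Ky}.$$
Set $\hat S_c=0$ beyond the largest observed residual time, where $S_c=O_P(1/n_0)$. Then $\sup_t|\hat S_c(t)-S_c(t)|=O_P(n_0^{-1/2})$. Moreover,
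$$|\hat w_c(t)-w_c(t)|\le\min(t,c_0)\sup|\hat S_c-S_c|,\qquad w_c(t)\ge\min(t,c_0)\,w_c(c_0)/c_0.$$
The relative error is thus $O_P(n_0^{-1/2})$ uniformly in $t$, which is $o_P(r^{-1/2})$ when $n_0/r\to\infty$. $\square$
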